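\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[leqno]{amsmath}
\usepackage{amsfonts,amsthm,amssymb}
\usepackage{float,algorithm,algpseudocode}
\usepackage[margin=1.0in]{geometry}
\usepackage{hyperref}
\newcommand{\ca}[1]{\mathcal{#1}}
\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{A Note on Weak Quasi-Convexity of the LQR Cost: a Sharp Logarithmic Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
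We determine how close to optimal a feedback gain must be for the discrete-time linear quadratic regulator (LQR) cost to be weakly-quasi-convex there. Suppose that the Riccati solution is at most $h$ times the state weight, and consider the gains whose cost is within a factor $1+\eps$ of optimal from every initial state. We show that weak quasi-convexity is guaranteed on this set precisely up to $\eps=(1+o(1))\frac{\pi^4}{4\ln^2 h}$, and star-convexity precisely up to $\eps=(1+o(1))\frac{\pi^2}{\log_2^2 h}$. More generally, for $\eps=(\pi\ell/\ln h)^2$ the worst-case constant of weak quasi-convexity tends to $2\min_{|\xi|\le \ell}\re e^{\xi}$ as $h\to\infty$. No other parameter of the problem enters, not even the dimensions. For sublevel sets of the averaged cost, the threshold for the normalized gap has exact order $1/\ln h$. On the whole stabilizing set, the property fails for every controllable single-input plant of order at least three.
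\end{abstract}

\section{Introduction}
Hardt {\em et al.}~\cite{HMR} introduced \emph{weakly-quasi-convex} functions, also called quasar-convex, to analyze gradient methods for system identification. This class admits accelerated first-order methods~\cite{GG,NGGD,HSS,BM}, whereas the class of gradient dominated functions does not~\cite{YFL}. Bu and Mesbahi~\cite{BM} derive such a method from a weak estimate sequence. Their motivating example is the LQR cost as a function of the feedback gain, and their last lemma asserts, without proof, that this cost is weakly-quasi-convex. We shall see in \S\ref{sec:global} that on the full set of stabilizing gains the assertion is false. It is true near the optimum, where the Hessian is positive definite~\cite{BMFM}. This leads to the question: \emph{how suboptimal can a controller be before the weak quasi-convexity of the LQR cost is lost?}

Little seems to be known about this. Fazel {\em et al.}~\cite{FGKM} prove that the cost is gradient dominated and observe that it need not be star-convex. Regions of local convexity are usually obtained by perturbing Lyapunov equations, which gives sizes that are inverse polynomial in the problem data; see~\cite{HRX}, and~\cite{FN} for continuous time. The closest work is by Shakeri {\em et al.}~\cite{SBM}, in the wider setting of gain scheduling. They show that star-convexity holds globally if the gradient is evaluated with the state covariance of the optimal closed loop. For the true gradient it holds exactly when a certain mismatch ratio is at most one, and they leave a priori bounds on this ratio open.

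This note answers the question for a single plant. The answer depends on one number $h$, the size of the Riccati solution relative to the state weight, and only through its logarithm. For instance, if $h\le 10^6$, then the cost is weakly-quasi-convex on all gains within $3\%$ of optimal, whatever the plant. Theorem~\ref{thm:explicit} gives explicit bounds for every $h$. Theorem~\ref{thm:main}, the main result, gives the exact worst-case constant as $h\to\infty$. The proofs show that the transfer function comparing a near-optimal loop with the optimal one changes by only about $\sqrt{\eps}/\pi$, in log-magnitude and phase together, across each of $\ln h$ time scales. Weak quasi-convexity can fail once the phase has accumulated to $\pi/2$.

\section{Preliminaries}
An \emph{instance} consists of a stabilizable system $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\bb R^n$ and $u_t\in\bb R^m$, weights $Q,R\succ0$, and an initial covariance $\Sigma\succ0$. Let $\ca K$ be the set of gains $K$ for which $A-BK$ is Schur stable. For $K\in\ca K$ the cost is
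\begin{align*}
f(K)=\tr(X_K\Sigma),\qquad X_K=(A-BK)^\top X_K(A-BK)+Q+K^\top RK .
\end{align*}
The function $f$ is real analytic on the open set $\ca K$, has compact sublevel sets, and has a unique minimizer $K_*$~\cite[\S3.4]{BMFM}. Put $f^*=f(K_*)$, $X_*=X_{K_*}$, $H=R+B^\top X_*B$, and $\|x\|_X^2=x^\top Xx$. The Riccati equation is equivalent to the identity
\begin{align}\label{eq:riccati}
\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_{X_*}^2=\|x\|_{X_*}^2+\|u+K_*x\|_H^2\qquad\text{for all }x,u.
\end{align}
Unmarked matrix norms are spectral norms, and $\int_{\bb T}$ is the mean over the unit circle $\bb T$.

\begin{definition}[\cite{HMR}]
For $K\in\ca K\setminus\{K_*\}$, let
\begin{align*}
\gamma_f(K)=\frac{\langle\nabla f(K),K-K_*\rangle}{f(K)-f^*}.
\end{align*}
The cost is weakly-quasi-convex on $\ca D\subseteq\ca K$ if $\gamma_f\ge\gamma$ on $\ca D\setminus\{K_*\}$ for some $\gamma>0$. It is star-convex on $\ca D$ if one can take $\gamma=1$.
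\end{definition}

\begin{definition}
An instance has horizon at most $h$, where $h>1$, if $X_*\preceq hQ$. We then write $\rho=\sqrt{1-1/h}$.
\end{definition}
When $Q=I$, this says that $\|X_*\|\le h$. By~\eqref{eq:riccati}, the optimal cost-to-go contracts by a factor $1-1/h$ per step, which explains the name. We use two notions of near-optimality, both invariant under changes of coordinates.

\begin{definition}
A gain $K\in\ca K$ is $\eps$-optimal if $X_K\preceq(1+\eps)X_*$. The sublevel set with normalized gap $\tau$ is
\begin{align*}
\ca D_\tau=\{K\in\ca K: f(K)-f^*\le\tau\lambda_{\min}(\Sigma X_*)\}.
\end{align*}
We denote by $\Gamma(\eps,h)$ the infimum of $\gamma_f(K)$ over all instances of horizon at most $h$, in all dimensions, and all $\eps$-optimal gains $K\ne K_*$.
\end{definition}

Our results are expressed through the function
\begin{align*}
g(\ell)=2\min\{\re e^{\xi}:\xi\in\bb C,\ |\xi|\le\ell\}.
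\end{align*}
It is continuous, and strictly decreasing by the minimum principle for harmonic functions. Clearly $g(\pi/2)=0$. For $\ell\le1$ the function $y\mapsto-\sqrt{\ell^2-y^2}+\ln\cos y$ increases on $[0,\ell]$, since $y/\sqrt{1-y^2}\ge\tan y$. Hence $g(\ell)=2e^{-\ell}$ for $\ell\le 1$, and in particular $g(\ln2)=1$.

\section{Failure of weak quasi-convexity on the stabilizing set}\label{sec:global}
We begin with a geometric consequence of weak quasi-convexity. Throughout, $K_t=K_*+t(K-K_*)$.

\begin{lemma}\label{lem:star}
If $f$ is weakly-quasi-convex on a sublevel set $\ca D$ and $K\in\ca D$, then $K_t\in\ca D$ for all $t\in[0,1]$.
\end{lemma}
\begin{proof}
Let $K\neq K_*$. As $\ca D$ is compact, there is a least $t_0\ge0$ such that $K_t\in\ca D$ for all $t\in[t_0,1]$. If $t_0>0$, then $\frac{d}{dt}f(K_t)=t^{-1}\langle\nabla f(K_t),K_t-K_*\rangle$ is positive at $t_0$, contradicting minimality.
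\end{proof}

\begin{proposition}\label{prop:global}
Let $A_*=A-BK_*$, and suppose that $b,A_*b,A_*^2b$ are linearly independent for some $b$ in the range of $B$. Then $f$ is not weakly-quasi-convex on $\ca K$. This applies to every controllable single-input plant with $n\ge3$, for all $Q,R,\Sigma$.
\end{proposition}
\begin{proof}
Write $b=Bc$ and factor $\det(I-zA_*)=p_*(z)p_u(z)$, with $p_*(0)=p_u(0)=1$, according to the controllable and uncontrollable parts of $(A_*,b)$. The controllable part has dimension at least three. Given $\lambda\in(0,1)$, pole placement therefore provides a stabilizing gain $K=K_*+cq^\top$ with
\begin{align*}
\det\big(I-z(A-BK_t)\big)=\big[(1-t)p_*(z)+t(1-\lambda z)^3\big]p_u(z).
\end{align*}
Measure arguments continuously along $\bb T$, starting from $0$ at $z=1$. Fix $\theta\in(0,\pi/6)$ with $|\arg p_*(e^{i\theta})|<\pi/4$. As $\lambda\to1$, the argument of $(1-\lambda e^{i\theta})^3$ tends to $3(\theta-\pi)/2<-5\pi/4$. So for $\lambda$ near $1$, the quotient $(1-\lambda z)^3/p_*(z)$ is negative at some $z\in\bb T$. At this $z$ the bracket vanishes for some $t\in(0,1)$. Thus $K_t\notin\ca K$, and Lemma~\ref{lem:star} completes the proof.
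\end{proof}

\section{Weak quasi-convexity at near-optimal gains}
In this section we fix an instance of horizon at most $h$ and a gain $K\in\ca K\setminus\{K_*\}$. We reduce weak quasi-convexity to a property of one transfer function on $\bb T$, and then estimate that function along radii of the disc.

\subsection{A positive real condition}
Introduce the normalized matrices
\begin{align*}
F_*=X_*^{1/2}(A-BK_*)X_*^{-1/2},\qquad G=X_*^{1/2}BH^{-1/2},\qquad C=H^{1/2}(K-K_*)X_*^{-1/2}.
\end{align*}
Then $F=F_*-GC$ is similar to $A-BK$. Summing~\eqref{eq:riccati} along the trajectories of $u=-Kx$ gives
\begin{align}\label{eq:P}
P:=X_*^{-1/2}X_KX_*^{-1/2}-I=\sum_{j\ge0}(F^\top)^jC^\top CF^j .
\end{align}
The gain $K$ is $\eps$-optimal if and only if $\|P\|\le\eps$, and $K\in\ca D_\tau$ implies $\tr P\le\tau$. By~\eqref{eq:P} and the Cauchy--Schwarz inequality, for scalars $c_j$ and $y\in\bb C^n$,
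\begin{align}\label{eq:obs}
\Big\|\sum_{j\ge0}c_jCF^jy\Big\|\le\Big(\sum_{j\ge0}|c_j|^2\Big)^{1/2}\|P^{1/2}y\|.
\end{align}
Next, take $x=X_*^{-1/2}y$ and $u=-K_*x+H^{-1/2}v$ in~\eqref{eq:riccati}. Since $Q\succeq X_*/h$, we get $\|F_*y+Gv\|^2\le\rho^2\|y\|^2+\|v\|^2$. By iteration, every bounded sequence $v_j\in\bb C^m$ satisfies
\begin{align}\label{eq:reach}
\Big\|\sum_{j\ge0}F_*^jGv_j\Big\|^2\le\sum_{j\ge0}\rho^{2j}\|v_j\|^2 .
\end{align}

For $|z|\le1$, let $T(z)=zC(I-zF_*)^{-1}G$. Since $\det(I+T(z))=\det(I-zF)/\det(I-zF_*)\ne0$, we may define $S(z)=(I+T(z))^{-1}$. From $I-zF=I-zF_*+zGC$ we obtain
\begin{align}\label{eq:push}
(I-zF)^{-1}G=(I-zF_*)^{-1}G\,S(z),\qquad C(I-zF)^{-1}=S(z)\,C(I-zF_*)^{-1}.
\end{align}
Consequently $S(z)=I-T(z)S(z)=I-zC(I-zF)^{-1}G$, and
\begin{align}\label{eq:diff}
S(z_1)-S(z_0)=-(z_1-z_0)\,C(I-z_1F)^{-1}(I-z_0F)^{-1}G .
\end{align}
The next proposition is the LQR counterpart of the positive real condition of Hardt {\em et al.}~\cite[\S3.1]{HMR}.

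\begin{proposition}\label{prop:freq}
With $U(z)=C(I-zF)^{-1}X_*^{1/2}\Sigma^{1/2}$, we have
\begin{align}\label{eq:freq}
\gamma_f(K)=\frac{2\int_{\bb T}\re\tr(U^*SU)}{\int_{\bb T}\tr(U^*U)} .
\end{align}
\end{proposition}
\begin{proof}
Replacing $K$ by $K_t$ replaces $C$ by $tC$. For $t$ near $1$, Parseval's identity together with~\eqref{eq:P} and~\eqref{eq:push} gives
\begin{align*}
f(K_t)-f^*=\int_{\bb T}\tr(U_t^*U_t),\qquad U_t=t(I+tT)^{-1}C(I-zF_*)^{-1}X_*^{1/2}\Sigma^{1/2}.
\end{align*}
The derivative of $t(I+tT)^{-1}$ is $(I+tT)^{-2}$. Hence $U_t=U$ and $\partial_tU_t=SU$ at $t=1$.
\end{proof}

To bound~\eqref{eq:freq}, we track the length and the direction of a vector together. For nonzero $v,w\in\bb C^m$, define $\vartheta\in[0,\pi]$ by $\re w^*v=\|v\|\|w\|\cos\vartheta$, and put
\begin{align*}
d(w,v)=\big|\ln(\|v\|/\|w\|)+i\vartheta\big| .
\end{align*}
Under $v\mapsto(\ln\|v\|,v/\|v\|)$, this is the Riemannian distance on the product of a line and a round sphere. A curve $v(r)$ has speed $\|v'(r)\|/\|v(r)\|$ in this metric. Moreover, $d(w,v)\le\ell$ implies $2\re w^*v\ge g(\ell)\|w\|^2$. Applying this to the columns of $U$ yields the following.

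\begin{corollary}\label{cor:dist}
If $d(w,S(\omega)w)\le\ell$ for all $\omega\in\bb T$ and $w\ne0$, then $\gamma_f(K)\ge g(\ell)$.
\end{corollary}

\subsection{Explicit bounds}
Fix $\omega\in\bb T$ and $w\neq0$, and consider the curve
\begin{align*}
v(r)=S(r\omega)w,\qquad 0\le r\le1,
\end{align*}
which joins $w$ to $S(\omega)w$ and avoids the origin. By~\eqref{eq:diff} and~\eqref{eq:push}, $v'(r)=-\omega C(I-r\omega F)^{-1}(I-r\omega F_*)^{-1}Gv(r)$. So~\eqref{eq:obs} gives
\begin{align}\label{eq:speed0}
\|v'(r)\|\le\frac{\|P^{1/2}(I-r\omega F_*)^{-1}Gv(r)\|}{\sqrt{1-r^2}} .
\end{align}
If $K$ is $\eps$-optimal, then~\eqref{eq:reach} turns this into
\begin{align}\label{eq:speed}
\frac{\|v'(r)\|}{\|v(r)\|}\le\frac{\sqrt\eps}{\sqrt{(1-r^2)(1-\rho^2r^2)}}\le\frac{\sqrt\eps}{1-r^2}.
\end{align}
We also need the series for the complete elliptic integral. The Taylor coefficients $\kappa_j=\binom{2j}{j}4^{-j}$ of $(1-z)^{-1/2}$ satisfy $\kappa_j^2\le1/(\pi j)$ for $j\ge 1$. Thus, for $0\le k<1$,
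\begin{align}\label{eq:elliptic}
\frac2\pi\int_0^1\frac{dr}{\sqrt{(1-r^2)(1-k^2r^2)}}=\int_{\bb T}\frac1{|1-kz|}=\sum_{j\ge0}\kappa_j^2k^{2j}\le1+\frac1\pi\ln\frac1{1-k^2}.
\end{align}

\begin{theorem}\label{thm:explicit}
For every instance of horizon at most $h$, the following hold.
\begin{enumerate}
\item[(a)] If $K$ is $\eps$-optimal, then $\gamma_f(K)\ge g\big(\tfrac12\sqrt\eps\,(\pi+\ln h)\big)$. In particular, $f$ is weakly-quasi-convex on the $\eps$-optimal gains whenever $\eps<\pi^2/(\pi+\ln h)^2$.
\item[(b)] If $K\in\ca D_\tau$, then $\gamma_f(K)\ge g\big(\tfrac12\sqrt{\pi\tau(\pi+2\ln h)}\big)$. In particular, $f$ is weakly-quasi-convex on $\ca D_\tau$ whenever $\tau<\pi/(\pi+2\ln h)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:dist}, we only have to bound the length of the curve $v$. For (a), integrate~\eqref{eq:speed} and use~\eqref{eq:elliptic} with $k=\rho$.

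For (b), note that~\eqref{eq:reach} is equivalent to $\sum_j\rho^{-2j}F_*^jGG^\top(F_*^\top)^j\preceq I$. The numbers $b_j=\rho^{-j}\|P^{1/2}F_*^jG\|_F$ therefore satisfy $\sum_jb_j^2\le\tr P\le\tau$. By~\eqref{eq:speed0}, the length of $v$ is at most $\sum_jb_j\rho^jW_j$, where $W_j=\int_0^1r^j(1-r^2)^{-1/2}dr$. These Wallis integrals satisfy $W_0=\pi/2$ and $W_j^2\le W_jW_{j-1}=\pi/(2j)$ for $j\ge1$. By the Cauchy--Schwarz inequality, the squared length is at most $\tau(\pi^2/4+\frac\pi2\ln h)$.
\end{proof}

\begin{remark}
For $\tau=0.6/(\pi+2\ln h)$, part (b) gives $\gamma_f>1$ on $\ca D_\tau\setminus\{K_*\}$. By~\cite[Corollary 1]{SBM}, the mismatch ratio of Shakeri {\em et al.} is then below one on this set. For a single plant, this is an a priori bound of the kind they ask for.
\end{remark}

\section{The exact threshold}
The factor $\frac12$ in Theorem~\ref{thm:explicit}(a) is not optimal for large $h$. We first improve it to $\frac1\pi$, and then construct instances that attain the improved bound.

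\subsection{A sharper estimate}
The loss comes from estimating the derivative of $v$ at each point separately. We now estimate the increment of $v$ over a long interval at once, by splitting the product of resolvents in~\eqref{eq:diff} into two equal factors. Taking the square root of a kernel in this way is the device used by Landau~\cite{Landau} for partial sums of bounded power series.

\begin{lemma}\label{lem:window}
Let $K$ be $\eps$-optimal, $0\le r_0<r_1<1$, and $\Lambda=\artanh r_1-\artanh r_0$. If
\begin{align*}
\eta:=\sqrt\eps\,\Big(1+\frac{2\Lambda}{\pi}\Big)e^{\sqrt\eps\Lambda}<1,
\end{align*}
then $d(v(r_0),v(r_1))\le-\ln(1-\eta)$.
\end{lemma}
\begin{proof}
Let $\nu$ be the probability measure on $[r_0,r_1]$ with density $\pi^{-1}[(t-r_0)(r_1-t)]^{-1/2}$, and let $c_j=\int t^jd\nu(t)$. For $|z|\le1$,
\begin{align*}
\psi(z):=\sum_{j\ge0}c_jz^j=\int\frac{d\nu(t)}{1-tz}=\frac1{\sqrt{(1-r_0z)(1-r_1z)}} .
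\end{align*}
Hence~\eqref{eq:diff} reads $v(r_1)-v(r_0)=-\omega(r_1-r_0)C\psi(\omega F)y$, where $y=\psi(\omega F)Gw$. By~\eqref{eq:push},
\begin{align*}
y=\int(I-t\omega F_*)^{-1}Gv(t)\,d\nu(t)=\sum_{j\ge0}F_*^jG\,\omega^j\!\int t^jv(t)\,d\nu(t).
\end{align*}
By~\eqref{eq:speed}, $\|v(t)\|\le e^{\sqrt\eps\Lambda}\|v(r_0)\|$ on $[r_0,r_1]$. Bounding $y$ by~\eqref{eq:reach} and then applying~\eqref{eq:obs}, we find
\begin{align*}
\|v(r_1)-v(r_0)\|\le\sqrt\eps\,e^{\sqrt\eps\Lambda}\,\|v(r_0)\|\,(r_1-r_0)\sum_{j\ge0}c_j^2 .
\end{align*}
Put $k=(r_1-r_0)/(1-r_0r_1)=\tanh\Lambda$. Parseval's identity, the substitution $z=(\zeta+r_0)/(1+r_0\zeta)$, and~\eqref{eq:elliptic} give
\begin{align*}
(r_1-r_0)\sum_{j\ge0}c_j^2=\int_{\bb T}\frac{r_1-r_0}{|1-r_0z||1-r_1z|}=\int_{\bb T}\frac{k}{|1-k\zeta|}\le1+\frac2\pi\ln\cosh\Lambda\le1+\frac{2\Lambda}\pi .
\end{align*}
So $\|v(r_1)-v(r_0)\|\le\eta\|v(r_0)\|$. The straight segment between these two vectors has $d$-length at most $\int_0^1\eta(1-t\eta)^{-1}dt=-\ln(1-\eta)$.
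\end{proof}

\subsection{Extremal instances}
We describe instances through their normalized matrices. The following inverse optimality lemma allows this.

\begin{lemma}\label{lem:inverse}
If real matrices $F_*,G$ satisfy $\|[F_*\ \ G]\|\le\rho$, then for every $\Sigma\succ0$ there is an instance of horizon at most $h$ with $X_*=I$, $H=I$, $B=G$, and $A-BK_*=F_*$.
\end{lemma}
\begin{proof}
The quadratic form $\|x\|^2+\|v\|^2-\|F_*x+Gv\|^2$ is at least $(\|x\|^2+\|v\|^2)/h$. Completing the square in $v$ writes it as $\|x\|_Q^2+\|v-K_*x\|_R^2$, with $R=I-G^\top G\succ0$, $K_*=R^{-1}G^\top F_*$, and $Q\succeq I/h$. Set $A=F_*+GK_*$, $B=G$, and $u=v-K_*x$. Then~\eqref{eq:riccati} holds with $X_*=I$ and $H=I$. Since $F_*$ is Schur stable, this is the stabilizing solution of the Riccati equation.
\end{proof}

We next build a loop whose transfer function behaves like a small complex power of $1-iz$. The bound on $P$ adapts the easy direction of the Helson--Szeg\H{o} theorem on the angle between past and future~\cite{HS}. Logarithms of functions without zeros in the disc are normalized to vanish at $z=0$.

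\begin{lemma}\label{lem:example}
Fix $\xi\in\bb C\setminus\{0\}$. For every sufficiently large $h$ there are real matrices $F_*,G,C$, with $m=1$, $(F_*,G)$ controllable and $\|[F_*\ \ G]\|\le\rho$, such that $F=F_*-GC$ is nilpotent, the polynomial $S$ has no zeros in $|z|\le1/\rho$, and, as $h\to\infty$,
\begin{align*}
\|P\|\le(1+o(1))\frac{\pi^2|\xi|^2}{\ln^2h},\qquad\tr P\le\frac{9|\xi|^2}{\ln h},\qquad\log S(-i)\to\xi,\qquad\log S(-i\rho)\to\xi .
\end{align*}
\end{lemma}
\begin{proof}
\emph{The transfer function.} Put $a=-\xi/\ln h$ and $\beta=e^{\pi|a|}-1$, with $h$ so large that $\beta<1$. On $|z|<1/\rho$, let
\begin{align*}
\phi_a(z)=(1-i\rho z)^{a}(1+i\rho z)^{\bar a}.
\end{align*}
This function has real Taylor coefficients. On $\bb T$, define
\begin{align*}
\varphi=\overline{\log\phi_{\bar a}}-\log\phi_a=-2i(a\theta_-+\bar a\theta_+),\qquad\theta_\pm(z)=\arg(1\pm i\rho z).
\end{align*}
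The angles $\theta_\pm$ have opposite signs, so $|\theta_+|+|\theta_-|=\big|\arg\frac{1+i\rho z}{1-i\rho z}\big|<\pi/2$. Hence $|\varphi|<\pi|a|$ and $|e^\varphi-1|<\beta$.

For a smooth function $\chi$ on $\bb T$ with Fourier coefficients $\hat\chi_k$, we use Douglas' formula
\begin{align*}
\ca E(\chi):=\sum_{k\in\bb Z}|k||\hat\chi_k|^2=\int_{\bb T}\int_{\bb T}\frac{|\chi(z)-\chi(z')|^2}{|z-z'|^2}.
\end{align*}
The series of the logarithm gives $|\hat\varphi_k|\le2|a|\rho^{|k|}/|k|$ for $k\neq0$, whence $\ca E(\varphi)\le8|a|^2\ln h$. The exponential is $(1+\beta)$-Lipschitz on the disc of radius $\pi|a|$, so $\ca E(e^\varphi)\le8(1+\beta)^2|a|^2\ln h$.

Let $p$ be a Taylor polynomial of $\phi_a$, and put $\chi=\overline{\phi_{\bar a}}/p$ on $\bb T$. As the degree grows, $p\to\phi_a$ uniformly on a neighborhood of the closed unit disc, and $\chi\to e^\varphi$ in $C^1$. We can therefore fix $p$, of degree $n\ge1$ and without zeros in $|z|\le1$, such that
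\begin{align*}
\max_{|z|\le1}|\log p-\log\phi_a|\le\frac1h,\qquad\max_{\bb T}|\chi-1|\le\beta,\qquad\ca E(\chi)\le8.5\,(1+\beta)^2|a|^2\ln h .
\end{align*}

\emph{A realization.} Write $p(z)=1-zC(I-zF_1)^{-1}G_1$, where $F_1$ is the nilpotent shift of order $n$ and $(F_1,G_1)$ is controllable. The matrix $E=F_1+G_1C$ satisfies $\det(I-zE)=p(z)$, so it is Schur stable. Change the basis so that the controllability Gramian of $(E,G_1)$ is the identity, that is, $EE^\top+G_1G_1^\top=I$. Set $F_*=\rho E$ and $G=\rho G_1$. Then $\|[F_*\ \ G]\|=\rho$, $F=\rho F_1$, and
\begin{align*}
S(z)=p(\rho z),\qquad P\preceq P_1:=\sum_{j\ge0}(F_1^\top)^jC^\top CF_1^j .
\end{align*}
For $r\in\{\rho,1\}$ we have $1/h\le1-\rho^2r\le2/h$, and therefore
\begin{align*}
\log S(-ir)=a\ln(1-\rho^2r)+\bar a\ln(1+\rho^2r)+O(1/h)\longrightarrow\xi .
\end{align*}

\emph{The bounds on $P$.} Given $y\in\bb R^n$, define for $j\ge0$
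\begin{align*}
x_{-j}=(E^\top)^jy,\qquad u_{-1-j}=G_1^\top(E^\top)^jy,\qquad x_j=F_1^jy,\qquad u_j=-CF_1^jy .
\end{align*}
Then $x_{t+1}=Ex_t+G_1u_t$ for all $t\in\bb Z$. Let $u=u_-+u_+$, where $u_-=\sum_{t<0}u_tz^t$ and $u_+=\sum_{t\ge0}u_tz^t$. In $L^2(\bb T)$ we have $\|u_-\|=\|y\|$ and $\|u_+\|^2=y^\top P_1y$. The sequence $u_t+Cx_t$ vanishes for $t\ge0$, and its transform is
\begin{align*}
\big(1+zC(I-zE)^{-1}G_1\big)u=u/p .
\end{align*}
So $u/p$ has only negative Fourier modes, and the same is true of $\chi u=\overline{\phi_{\bar a}}\cdot u/p$. If $\Pi$ denotes the projection onto the nonnegative modes, it follows that
\begin{align*}
(1-\beta)\|u_+\|\le\|\Pi(\chi u_+)\|=\|\Pi(\chi u_-)\| .
\end{align*}
On functions with only negative modes, the Hankel operator $u_-\mapsto\Pi(\chi u_-)=\Pi((\chi-1)u_-)$ has norm at most $\beta$. Its squared Hilbert--Schmidt norm is $\sum_{k\ge1}k|\hat\chi_k|^2\le\ca E(\chi)$. Since $y\mapsto u_-$ is an isometry,
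\begin{align*}
\|P_1\|\le\frac{\beta^2}{(1-\beta)^2},\qquad\tr P_1\le\frac{\ca E(\chi)}{(1-\beta)^2}.
\end{align*}
Both claimed bounds follow from $\beta=(1+o(1))\pi|\xi|/\ln h$.
\end{proof}

\subsection{The limiting constant}
The two preceding subsections combine to give the main result.

\begin{theorem}\label{thm:main}
For every $\ell>0$,
\begin{align*}
\lim_{h\to\infty}\Gamma\left(\Big(\frac{\pi\ell}{\ln h}\Big)^2,\,h\right)=2\min_{|\xi|\le\ell}\re e^\xi .
\end{align*}
The limit is the same if the infimum defining $\Gamma$ is restricted to controllable single-input plants.
\end{theorem}
\begin{proof}
Let $\eps=(\pi\ell/\ln h)^2$.

\emph{Lower bound.} Fix a large integer $N$, and divide $[0,\rho]$ into $N$ intervals on each of which $\artanh$ increases by $\Lambda=\artanh(\rho)/N$. Since $\artanh\rho=\frac12\ln h+\ln(1+\rho)$, the number $\eta$ in Lemma~\ref{lem:window} tends to
\begin{align*}
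\eta_N=\frac\ell Ne^{\pi\ell/(2N)}<1
\end{align*}
as $h\to\infty$. By~\eqref{eq:speed}, the length of $v$ over $[\rho,1]$ is at most $\sqrt\eps\arccos(\rho)/\sqrt{1-\rho^2}\le\frac\pi2\sqrt\eps$. The triangle inequality gives
\begin{align*}
d(w,S(\omega)w)\le-N\ln(1-\eta)+\tfrac\pi2\sqrt\eps,
\end{align*}
uniformly in the instance, the $\eps$-optimal gain, $\omega$ and $w$. By Corollary~\ref{cor:dist}, $\liminf_h\Gamma(\eps,h)\ge g(-N\ln(1-\eta_N))$. The right side tends to $g(\ell)$ as $N\to\infty$.

\emph{Upper bound.} Fix $0<|\xi|<\ell$ and take $F_*,G,C$ from Lemma~\ref{lem:example}, so that $\|P\|<\eps$ for large $h$. We append an oscillator that concentrates the weight in~\eqref{eq:freq} near $z=\pm i$. For $\delta>0$, let
\begin{align*}
\tilde F_*=\begin{pmatrix}F_*&0&0\\0&0&-\rho\\0&\rho&0\end{pmatrix},\qquad\tilde G=\begin{pmatrix}G\\0\\0\end{pmatrix},\qquad\tilde C=\begin{pmatrix}C&\delta&0\end{pmatrix}.
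\end{align*}
Then $\|[\tilde F_*\ \ \tilde G]\|\le\rho$, the matrix $\tilde F=\tilde F_*-\tilde G\tilde C$ is Schur stable, and $S$ is unchanged. The corresponding matrix $\tilde P$ in~\eqref{eq:P} tends to $\diag(P,0,0)$ as $\delta\to0$, so we can fix $\delta$ with $\|\tilde P\|<\eps$.

For $\lambda=i\rho$, the column vector $q$ with blocks $-\delta(\lambda I-F)^{-1}G$, $1$, $-i$ satisfies
\begin{align*}
\tilde Fq=\lambda q,\qquad\tilde Cq=\delta S(1/\lambda)\ne0 .
\end{align*}
With $X_*=I$ and the semidefinite choice $\Sigma=\re(qq^*)$, we obtain
\begin{align*}
UU^*=\frac{|\tilde Cq|^2}{2}\left(\frac1{|1-\lambda z|^2}+\frac1{|1-\bar\lambda z|^2}\right).
\end{align*}
As $S$ is scalar with real coefficients, the Poisson formula shows that the right side of~\eqref{eq:freq} equals $2\re S(-i\rho)$.

This quotient and $\tilde P$ depend continuously on the data. Hence we may perturb $\Sigma$ to be positive definite, and $(\tilde F_*,\tilde G)$ to be controllable with norm still at most $\rho$, while keeping $\tilde F$ stable and $\|\tilde P\|<\eps$, and changing the quotient by at most $1/h$. In the instance given by Lemma~\ref{lem:inverse}, the gain $K=K_*+\tilde C$ is $\eps$-optimal and
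\begin{align*}
\gamma_f(K)\le2\re S(-i\rho)+1/h\longrightarrow2\re e^\xi .
\end{align*}
Taking the infimum over $\xi$ gives $\limsup_h\Gamma(\eps,h)\le g(\ell)$.
\end{proof}

Since $\Gamma$ is nonincreasing in $\eps$ and $g$ is strictly decreasing, the values $g(\pi/2)=0$ and $g(\ln2)=1$ locate the two thresholds.

\begin{corollary}
As $h\to\infty$,
\begin{align*}
\sup\{\eps:\Gamma(\eps,h)>0\}\sim\frac{\pi^4}{4\ln^2h},\qquad\sup\{\eps:\Gamma(\eps,h)\ge1\}\sim\frac{\pi^2}{\log_2^2h}.
\end{align*}
In particular, no fixed $\eps>0$ guarantees weak quasi-convexity for all instances.
\end{corollary}

The same construction shows that the order $1/\ln h$ in Theorem~\ref{thm:explicit}(b) cannot be improved.

\begin{theorem}
For every sufficiently large $h$, there is a controllable single-input instance of horizon at most $h$ whose cost is not weakly-quasi-convex on $\ca D_\tau$ for $\tau=144/\ln h$.
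\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:example} with $\xi=4i$, and Lemma~\ref{lem:inverse} with $\Sigma=I$. Then $K=K_*+C$ satisfies $f(K)-f^*=\tr P\le\tau$, so $K\in\ca D_\tau$. The imaginary part of $\log S$ vanishes at $z=1$ and exceeds $\pi$ at $z=-i$. Hence $S(\omega)<0$ for some $\omega\in\bb T$, and
\begin{align*}
\det\big(I-\omega(A-BK_t)\big)=\det(I-\omega F_*)\,\big(1-t+t/S(\omega)\big)
\end{align*}
vanishes for some $t\in(0,1)$. The claim follows from Lemma~\ref{lem:star}.
\end{proof}

\section{Concluding remarks and an observation on acceleration}
The LQR cost is in general not globally weakly-quasi-convex, but the region on which it is shrinks only logarithmically with the horizon. For $\eps$-optimal gains we have found the threshold together with its leading constant. For sublevel sets we have found only its order.

Finally, Theorem~\ref{thm:explicit} supplies an explicit set of initial gains from which the method of~\cite{BM} is valid for LQR. Fix $0<\tau<\pi/(\pi+2\ln h)$ and put
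\begin{align*}
\gamma=\tfrac12\,g\big(\tfrac12\sqrt{\pi\tau(\pi+2\ln h)}\big),\qquad\mu=2\lambda_{\min}(R)\lambda_{\min}(\Sigma),\qquad L=\max_{\ca D_\tau}\|\nabla^2f\| .
\end{align*}
The first term of~\eqref{eq:P} gives $f(K)-f^*\ge\frac\mu2\|K-K_*\|_F^2$. So $L\ge\mu$, and on $\ca D_\tau$ the cost is $(\gamma,\mu)$-weakly-quasi-strongly-convex in the sense of~\cite{BM}:
\begin{align}\label{eq:wqsc}
\frac1\gamma\langle\nabla f(K),K-K_*\rangle\ge2(f(K)-f^*)\ge f(K)-f^*+\frac\mu2\|K-K_*\|_F^2 .
\end{align}
Algorithm~\ref{alg} is the constant-parameter case of~\cite[Algorithm 1]{BM}, with the line search of~\cite{NGGD} and with $f=+\infty$ outside $\ca K$. We repeat its short analysis to confirm that~\eqref{eq:wqsc} is needed only on $\ca D_\tau$.

\begin{algorithm}[H]
\caption{Accelerated policy gradient on $\ca D_\tau$}\label{alg}
\begin{algorithmic}[1]
\State Choose $K^0\in\ca D_\tau$. Set $V^0=K^0$ and $\alpha=\gamma\sqrt{\mu/L}$.
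\For{$k=0,1,\dots$}
\State Let $Z^k$ minimize $f$ on the segment $[K^k,V^k]$.
\State Set $K^{k+1}=Z^k-\frac1L\nabla f(Z^k)$ and $V^{k+1}=(1-\alpha)V^k+\alpha Z^k-\frac{\alpha}{\gamma\mu}\nabla f(Z^k)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}
The gains $K^k$ and $Z^k$ remain in $\ca D_\tau$, and
\begin{align*}
f(K^k)-f^*\le2\big(1-\gamma\sqrt{\mu/L}\big)^k\,(f(K^0)-f^*).
\end{align*}
\end{lemma}
\begin{proof}
Suppose that $K^k\in\ca D_\tau$, and write $D=\nabla f(Z^k)$. The line search gives $f(Z^k)\le f(K^k)$ and $\langle D,V^k-Z^k\rangle\ge0$. Up to its first exit from $\ca D_\tau$, the ray $Z^k-tD$ obeys $f(Z^k-tD)\le f(Z^k)-t(1-Lt/2)\|D\|_F^2$. It therefore does not exit for $t\le1/L$, and $f(K^{k+1})\le f(Z^k)-\|D\|_F^2/(2L)$. With $M=(1-\alpha)V^k+\alpha Z^k$, convexity of the squared norm and~\eqref{eq:wqsc} at $Z^k$ yield
\begin{align*}
\frac\mu2\|V^{k+1}-K_*\|_F^2&=\frac\mu2\|M-K_*\|_F^2-\frac\alpha\gamma\langle D,M-K_*\rangle+\frac{\|D\|_F^2}{2L}\\
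&\le(1-\alpha)\frac\mu2\|V^k-K_*\|_F^2-\alpha(f(Z^k)-f^*)+f(Z^k)-f(K^{k+1}).
\end{align*}
So $f(K^k)-f^*+\frac\mu2\|V^k-K_*\|_F^2$ contracts by the factor $1-\alpha$ at each step. Its initial value is at most $2(f(K^0)-f^*)$.
\end{proof}

\end{document}
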